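# HEAVY TAILS AND THE EXISTENCE OF A BEST SUPERKERNEL

Claude

*Autonomous unpublished manuscript*

Let $J_n(K)$ be the expected $L_1$ error of the kernel density estimate with kernel $K$ and optimal smoothing factor. For very smooth densities with light tails, every superkernel is beaten by one that is closer to the nonintegrable function $\sin x/(\pi x)$. We ask whether other densities have a best superkernel. For very smooth densities with tails of order $|x|^{-1-a}$, $a>0$, the answer is yes if and only if $a<1$. There is then a superkernel $L$, depending upon $a$ only, such that

$$\limsup_{n\to\infty}\frac{J_n(L)}{J_n(K)}<1$$

for every kernel $K$ that is not a rescaling of $L$. It minimizes an explicit norm built from Poisson sums. It is bounded and Lipschitz, and $\int_{|x|>R}|L|$ is of exact order $R^{-1/(1+2a)}$. We also find the exact asymptotic error of superkernel estimates when $\int\sqrt f=\infty$.

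*Key words and phrases.* Density estimation, superkernel, optimal kernel, $L_1$ error, heavy tails, Lévy process.

**1. Introduction.** Let $X_1,\dots,X_n$ be a sample from a density $f$ on the real line. A *kernel* is a real function $K\in L_1$ with $\int K=1$. Put $K_h(x)=K(x/h)/h$ and

$$f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad J_n(K)=\inf_{h>0}\mathbb E\int|f_{nh}-f|.$$

A kernel is a *superkernel* if its transform $\hat K(t)=\int e^{itx}K(x)\,dx$ equals 1 on $[-1,1]$. We call $L$ *best* for $f$ if $\limsup J_n(L)/J_n(K)\le1$ for every kernel $K$.

Devroye (1992) studied very smooth densities with a finite moment of order greater than one. For a class of these, he showed that $J_n(L)$ is asymptotically proportional to $\|L\|_2\int\sqrt f$, and that no kernel improves on the superkernels taken together. The norm $\|L\|_2$ is minimized by $S(x)=\sin x/(\pi x)$, which is not integrable. He concluded that there appears to be no best superkernel, and advised a nearly rectangular transform, with edges to be shaped by finite sample considerations.

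Other work points to $S$ as well. For squared error, see Davis (1977), Chacón, Montanero and Nogales (2007) and Glad, Hjort and Ushakov (2026). Stepanova (2013) obtained upper bounds with explicit constants for analytic densities in $L_p$, $p\ge1$, using superkernels that tend to $S$. For $p=1$ she too needs a moment of order greater than one. Heavy tails are known to slow the rate of convergence [see Goldenshluger and Lepski (2014)], but rates do not distinguish between superkernels. We know of no exact constants or optimal kernels for the case $\int\sqrt f=\infty$.

Our main result, Theorem 3, shows that the tail of $f$ decides whether a best superkernel exists. The normal and Cauchy densities have none. Each symmetric stable density of index less than one has exactly one, and approaching $S$ instead can cost an arbitrarily large factor. As in Devroye's comparison, the kernels are fixed and $h$ is chosen optimally. Theorem 4 shows that it matters that the kernels are fixed.

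The main difficulty is to prove that the solution of a certain extremal problem is integrable. With an $L_p$ norm in place of ours, that problem is dual to point evaluation in Paley–Wiener spaces [Brevig, Chirre, Ortega-Cerdà and Seip (2024)]. Step 4 in Section 5 is the analogue of their Theorem 3.6, and Step 2 has a counterpart in Lemma 2.1 of *Paley–Wiener extremals via conformal maps* (2026). Our norm is not the integral of a fixed function of the kernel. Its gradient involves the occupation measure of a Lévy process that depends on the unknown solution.

**2. Smooth densities with heavy tails.** Let $\varphi$ be the characteristic function of $f$, and let $Q=-\log|\varphi|$. Put $q(\lambda)=\min(\lambda,\sqrt\lambda)$ and

$$v(m)=\frac1m\int q(mf)=\int\min\left(f,\sqrt{f/m}\right),\qquad m>0.\tag{1}$$

A discrete version of this quantity occurs in Berend and Kontorovich (2013). We have $v\le1$, $v(m)$ decreases to 0, and $\sqrt m\,v(m)$ is nondecreasing. In particular, $mv(m)\ge v(1)q(m)$. We assume throughout:

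**(A)** For large $t$, $\varphi(t)$ is nonzero and continuously differentiable, $Q$ is regularly varying at $\infty$ of order $\theta>0$, and $|\varphi'(t)|\le e^{-(1+o(1))Q(t)}$.

**(B)** $\sqrt f$ has bounded variation, and $v$ is regularly varying at $\infty$ of order $-\gamma$.

By (A), $f$ is bounded and continuous. Bounded variation then holds if $f$ has finitely many modes. Necessarily $0\le\gamma\le1/2$.

EXAMPLE 1. If $\int\sqrt f<\infty$, then $v(m)\sim m^{-1/2}\int\sqrt f$ and $\gamma=1/2$. If $f(x)\sim c|x|^{-1-a}$ as $|x|\to\infty$, with $0<a<1$, then

$$v(m)\sim\frac{2(1+a)}{a(1-a)}\,c^{1/(1+a)}m^{-a/(1+a)},\qquad\gamma=\frac a{1+a}.$$

For $a=1$, $v(m)\sim\sqrt{c/m}\,\log m$ and $\gamma=1/2$. Tails such as $1/(|x|\log^2|x|)$ give $\gamma=0$. All symmetric stable densities and all Student densities satisfy (A) and (B).

The number of data within about $h$ of $x$ is of order $nhf(x)$. When $0<\gamma<1/2$, most of the error arises where this number is of order one, so the normal approximation must give way to a Poisson approximation. The same happens in the occupancy problem of Karlin (1967).

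Take a unit Poisson process on $\mathbb R\times(0,\infty)$, and let $\Pi_\lambda$ consist of the first coordinates of its points of height at most $\lambda$. For $G\in L_1$, define

$$Y_\lambda(G)=\sum_{u\in\Pi_\lambda}G(u)-\lambda\int G,\qquad\mu_\lambda(G)=\mathbb E|Y_\lambda(G)|.$$

Since

$$\mu_\lambda(G)\le\min\left(2\lambda\|G\|_1,\sqrt\lambda\,\|G\|_2\right),\tag{2}$$

these definitions extend continuously to $L_1+L_2$. As a function of $\lambda$, $Y_\lambda(G)$ is a Lévy process with mean zero, so $\mu_\lambda(G)$ is nondecreasing. For $0<\gamma<1/2$, put

$$N(G)=N_\gamma(G)=c_\gamma\int_0^\infty\mu_\lambda(G)\lambda^{\gamma-2}\,d\lambda,\qquad c_\gamma=\gamma(1-2\gamma).\tag{3}$$

The constant makes $c_\gamma q(\lambda)\lambda^{\gamma-2}$ a probability density. At the endpoints, put

$$N_0(G)=\|G\|_1+\left|\int G\right|,\qquad N_{1/2}(G)=\sqrt{2/\pi}\,\|G\|_2.$$

Each $N$ is a norm, possibly infinite. For $s>0$ and Borel sets $B$,

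$$N(G)\le\max(2\|G\|_1,\|G\|_2),\qquad N(G_s)=s^{-\gamma}N(G),\qquad N(G1_B)\le N(G).\tag{4}$$

These follow from (2), from $\mu_\lambda(G_s)=\mu_{\lambda s}(G)/s$, and from Jensen's inequality and the independence of $Y_\lambda(G1_B)$ and $Y_\lambda(G1_{B^c})$. We write $G^{[R]}=G1_{\{|u|\le R,\ |G|\le R\}}$. By (4) and Fatou's lemma, $N(G^{[R]})\to N(G)$ as $R\to\infty$ for $G\in L_1$.

Section 3 relates the error to $N$. Section 4 gives the exact rates and describes the minimizer of $N$, with proofs in Section 5. Kernels are compared in Section 6.

**3. Bounds for the variation and the bias.** The letters $c$ and $C$ denote positive constants that may change from line to line. For a kernel $K$, let $z(K)$ be the largest $z\ge0$ such that $\hat K=1$ on $[-z,z]$. We call $K$ *tame* if, for some finite $r>1/(1-\gamma)$,

$$\|K\|_{r,1}=_{\rm def}\sum_{j\in\mathbb Z}\|K1_{[j,j+1)}\|_r<\infty.$$

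It suffices that $|K|$ have a bounded, unimodal, integrable majorant. Tameness is needed only for upper bounds.

LEMMA 1. *For every continuous function $\chi$ on $[0,\infty]$,*

$$\lim_{m\to\infty}\frac1{mv(m)}\int q(mf)\,\chi(mf)=\int\chi\,d\rho,$$

*where $\rho=\delta_0$ if $\gamma=0$, $\rho=\delta_\infty$ if $\gamma=1/2$, and $\rho(d\lambda)=c_\gamma q(\lambda)\lambda^{\gamma-2}d\lambda$ otherwise.*

PROOF. The expression under the limit is $\int\chi\,d\rho_m$ for a probability measure $\rho_m$ on the compact space $[0,\infty]$. For $s>0$, let $\chi_s(\lambda)=\min(\sqrt\lambda,s)/\min(\sqrt\lambda,1)$, extended by continuity. Then

$$\int\chi_s\,d\rho_m=\frac{v(m/s^2)}{v(m)}\to s^{2\gamma}=\int\chi_s\,d\rho.$$

A probability measure $\rho'$ is determined by the function $s\mapsto\int\chi_s\,d\rho'$. Indeed, its limit at 0 is $\rho'\{0\}$, and its second distributional derivative determines $\rho'$ on $(0,\infty)$. Thus $\rho$ is the only limit point of $\rho_m$. □

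LEMMA 2. *Let $\Delta_\delta(x)=\sup_{|u|\le\delta}|f(x-u)-f(x)|$. Then*

$$\sup_{m>0}\frac1{mv(m)}\int q(m\Delta_\delta)$$

*is finite, and tends to 0 as $\delta\to0$.*

PROOF. Define $D$ as $\Delta_\delta$, with $\sqrt f$ in place of $f$. Then $D^2\le\|f\|_\infty$, and $\int D\le C\delta$ by bounded variation. Hence $\int q(mD^2)\le C\delta q(m)\le C\delta\,mv(m)$. For $0<\eta\le1$,

$$\Delta_\delta\le2D\sqrt f+D^2\le\eta f+2D^2/\eta.$$

As $q$ is increasing and subadditive, the supremum is at most $\sqrt\eta+C\delta/\eta$. □

LEMMA 3. *Let $K$ be a kernel, and let $h\to0$ and $m=nh\to\infty$.*

(a) *If $K$ is tame, then $\limsup\mathbb E\int|f_{nh}-f*K_h|/v(m)\le N(K)<\infty$.*

(b) *We always have $\liminf\mathbb E\int|f_{nh}-f|/v(m)\ge N(K)/2$. If $z(K)>0$, this lower limit is at least $N(K)$.*

PROOF. Replace the number of terms in $f_{nh}$ by an independent Poisson($n$) variable, keeping the factor $1/n$. The expected $L_1$ change is at most $\|K\|_1/\sqrt n=O(\sqrt h\,v(m))$, which is negligible.

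The points $(x-X_i)/h$ now form a Poisson process with intensity $mf(x-hu)\,du$. Let $Z_x(G)$ be the centered sum of $G$ over these points, and let $b=f*K_h-f$. Then

$$m\,(f_{nh}(x)-f(x))=Z_x(K)+mb(x).$$

The functional $V(G)=(mv(m))^{-1}\int\mathbb E|Z_x(G)|\,dx$ is a seminorm, invariant under translations of $G$.

Let $G$ be bounded and vanish off $[-R,R]$, and put $\Theta(\lambda,y)=\mathbb E|Y_\lambda(G)+y|$. Couple two Poisson processes by taking the points of one planar process under the graphs of their intensities. Estimating the difference of the centered sums as in (2), we get, for all real $y$,

$$\big|\,\mathbb E|Z_x(G)+y|-\Theta(mf(x),y)\big|\le C_G\,q(m\Delta_{Rh}(x)),\tag{5}$$

$$|\Theta(\lambda,y)-\Theta(\lambda',y)|\le C_G\,q(|\lambda-\lambda'|).\tag{6}$$

By (6), $\mu_\lambda(G)/q(\lambda)$ is continuous. As $\lambda\to0$ it tends to $N_0(G)$, as one sees from the events that $[-R,R]$ holds no point or one point. As $\lambda\to\infty$ it tends to $N_{1/2}(G)$, by the central limit theorem and uniform integrability. Lemmas 1 and 2 and (5) now give

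$$V(G)\to N(G).\tag{7}$$

To prove (a), choose $\gamma'\in(\gamma,1-1/r)$. Suppose that $|G|\le1_B$, where $B\subset[0,1]$ has measure $\beta$. For $h\le1$ we have $\mathbb E|Z_x(G)|\le2q(m\beta(f+\Delta_1)(x))$. Therefore, by Lemma 2,

$$V(G)\le C\beta\,\frac{v(m\beta)}{v(m)}\le C\beta^{1-\gamma'},\qquad m\ge1.$$

The last step uses $v\le1$ and Potter's bound [Bingham, Goldie and Teugels (1987), Theorem 1.5.6].

If $G$ vanishes off $[0,1]$ and $\|G\|_r=1$, the formula $G=\int_0^\infty\operatorname{sgn}(G)1_{\{|G|>t\}}\,dt$ gives

$$V(G)\le C\int_0^\infty\min(1,t^{-r})^{1-\gamma'}dt\le C.$$

By translation invariance, for all $G$,

$$V(G)\le C\|G\|_{r,1}.\tag{8}$$

From (7) and (8), $N(K^{[R]})\le C\|K\|_{r,1}$ and $\limsup V(K)\le N(K^{[R]})+C\|K-K^{[R]}\|_{r,1}$. Let $R\to\infty$.

To prove (b), take $G=K^{[R]}$. By independence and Jensen's inequality,

$$\mathbb E|Z_x(K)+y|\ge\mathbb E|Z_x(G)+y|\ge\tfrac12\mathbb E|Z_x(G)|.$$

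With (7), this proves the first claim.

For the second claim we must show that the bias does not help. This needs an argument, because zero is not in general a median of a centered Poisson sum. Let $F$ be a density whose transform vanishes off $[-z(K),z(K)]$. Then $\int F(u)b(x-hu)\,du=0$ for all $x$. By (6) and the convexity of $\Theta$ in $y$,

$$\begin{aligned}\int\Theta(mf,mb)&=\iint F(u)\,\Theta\big(mf(x-hu),mb(x-hu)\big)\,du\,dx\\&\ge\int\Theta(mf,0)-C_G\int F(u)\int q\big(m|f(x-hu)-f(x)|\big)\,dx\,du.\end{aligned}$$

The last inner integral is at most $2mv(m)$, and is $o(mv(m))$ for each $u$ by Lemma 2. Dominated convergence, (5) and Lemma 1 give the lower limit $N(G)$. Let $R\to\infty$. □

LEMMA 4. *If $z=z(K)>0$, then $\int|f*K_h-f|\le e^{-(1+o(1))Q(z/h)}$ as $h\to0$.*

PROOF. Fix $0<s<z$ and a Schwartz function $W$ with $\hat W=1$ on $[-s,s]$ and $\hat W=0$ off $[-z,z]$. Put $G=f-f*W_h$. Since $W*K=W$, we have $f-f*K_h=G-G*K_h$, so it is enough to bound $\|G\|_1$. By the Cauchy–Schwarz inequality and Parseval's identity, for small $h$,

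$$\|G\|_1^2\le\frac12\int\left(|\hat G|^2+|\hat G'|^2\right)\le C\int_{s/h}^\infty\left(|\varphi|^2+|\varphi'|^2\right)\le e^{-(2+o(1))Q(s/h)}.$$

The last step holds because $\inf_{t\ge u}Q(t)\sim Q(u)$ and $e^{-\delta Q}$ is integrable for each $\delta>0$. Finally, $Q(s/h)\sim(s/z)^\theta Q(z/h)$, and $s$ may be taken close to $z$. □

**4. Exact rates and the extremal superkernel.** Choose $t_n\to\infty$ with $Q(t_n)\sim\log(1/v(n))$, and put $r_n=v(n/t_n)$. If $\gamma>0$, the requirement is $Q(t_n)\sim\gamma\log n$.

THEOREM 1. *Assume* (A) *and* (B), *and let $K$ be a kernel with $z=z(K)>0$. Then*

$$\liminf_{n\to\infty}\frac{J_n(K)}{r_n}\ge z^{-\gamma}N_\gamma(K).$$

*If $K$ is also tame, then $J_n(K)\sim z^{-\gamma}N_\gamma(K)\,r_n$. If instead $z(K)=0$ and $\gamma>0$, then $J_n(K)/r_n\to\infty$.*

The constant $z^{-\gamma}N(K)$ is the norm of the superkernel $K_z$. We minimize the norm over a larger class, which contains $S$:

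$$\mathcal A=\{G\in L_1+L_2:\ \hat G=1\text{ almost everywhere on }[-1,1]\}.$$

THEOREM 2. *Let $0<\gamma<1/2$ and $\kappa=(1-\gamma)/(1+\gamma)$. Then $N_\gamma$ has exactly one minimizer $L^{(\gamma)}$ in $\mathcal A$. It is an even, bounded, Lipschitz and tame superkernel with $z(L^{(\gamma)})=1$. It has the form $\Psi\circ g$, where $\Psi$ is an increasing homeomorphism of $\mathbb R$ and $g$ is entire of exponential type at most 1. Moreover,*

$$cR^{-\kappa}\le\int_{|x|>R}|L^{(\gamma)}|\le CR^{-\kappa},\qquad R\ge1.\tag{9}$$

REMARK 1. Stable densities. Let $\varphi(t)=e^{-|t|^a}$ with $0<a<1$. Then $f(x)\sim k_a|x|^{-1-a}$, where $k_a=\Gamma(1+a)\sin(\pi a/2)/\pi$. For a tame superkernel $L$ with $z(L)=1$ and $\gamma=a/(1+a)$,

$$J_n(L)\sim\frac{2(1+a)}{a(1-a)}\,N_\gamma(L)\,\frac{(k_a\gamma\log n)^{1/(1+a)}}{n^{a/(1+a)}}.$$

For the Cauchy density, $J_n(L)\sim\|L\|_2(\log n)^{3/2}/(\pi\sqrt n)$. For the normal density we recover Remark 17 of Devroye (1992).

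REMARK 2. The size of the tails. If $f(x)\sim c|x|^{-1-a}$ with $a<1$, then $\kappa=1/(1+2a)$. Thus a heavier tail in the density calls for a lighter tail in the kernel, and different values of $a$ give different kernels. Since $\kappa<1$, none of these kernels has a finite first absolute moment. They all lie outside the moment class used in Devroye (1992).

REMARK 3. The cost of a rectangular transform. Let $0<\gamma<1/2$, and take superkernels whose values of $\int K^2$ tend to the infimum $1/\pi$. They converge to $S$ in $L_2$, and $z(K)\to1$. By Fatou's lemma, the lower limit of their constants in Theorem 1 is at least $N_\gamma(S)$. This exceeds $N_\gamma(L^{(\gamma)})$, because $S\notin L_1$.

The ratio tends to $\infty$ as $\gamma\to0$. Indeed, $N_\gamma(L^{(\gamma)})$ stays bounded by (4). On the other hand, $\rho\to\delta_0$, so that for every $R$,

$$N_\gamma(S)\ge N_\gamma(S1_{[-R,R]})\to N_0(S1_{[-R,R]})\ge\int_{-R}^R|S|.$$

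**5. Proofs of Theorems 1 and 2.**

PROOF OF THEOREM 1. Since $v(n)\ge v(1)/\sqrt n$, $t_n$ is bounded by a power of $\log n$. Thus $n/t_n\to\infty$ and $r_n\to0$. From $v(n)\le r_n\le\sqrt{t_n}\,v(n)$ and $\log t_n=o(Q(t_n))$ we get $\log(1/r_n)\sim Q(t_n)$.

For the upper bound, take $h=z/(st_n)$ with $s>1$. By Lemma 4, the bias is at most $r_n^{s^\theta+o(1)}=o(r_n)$. By Lemma 3(a), the variation is at most $(N(K)+o(1))(s/z)^\gamma r_n$. Let $s\downarrow1$.

For the lower bound, it suffices to consider $h=h_n$ along a subsequence on which $\mathbb E\int|f_{nh}-f|=O(r_n)$. As in Devroye (1992), we use

$$\mathbb E\int|f_{nh}-f|\ge\sup_t|\varphi(t)|\,|1-\hat K(th)|.$$

Since $\hat K$ vanishes at infinity and $\varphi(t)\ne0$ for large $t$, this forces $h\to0$. If $s>0$ and $\hat K(s)\ne1$, it also gives $|\varphi(s/h)|=O(r_n)$. Hence $Q(s/h)\ge(1+o(1))Q(t_n)$, and regular variation yields $\limsup ht_n\le s$. The infimum of such $s$ is $z$, so $\limsup ht_n\le z$.

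Next, $nh\to\infty$. Suppose that $nh$ stays bounded along a further subsequence, and choose $R$ with $\int_{|u|>R}|K|\le1/2$. For fixed $x$, the event that no $X_i$ is within $Rh$ of $x$ has probability bounded away from zero. Given this event, the mean of $f_{nh}(x)$ is at most $f(x)/2+o(1)$. By Fatou's lemma the error does not tend to zero, a contradiction.

For each $s>z$ we eventually have $v(nh)\ge v(sn/t_n)\sim s^{-\gamma}r_n$. Both lower bounds now follow from Lemma 3(b) as $s\downarrow z$. □

For the rest of this section, $0<\gamma<1/2$. For a kernel $H$, define

$$\Gamma_H(y)=c_\gamma\int_0^\infty\mathbb E\big[\operatorname{sgn}(Y_\lambda(H)+y)-\operatorname{sgn}Y_\lambda(H)\big]\lambda^{\gamma-1}\,d\lambda.$$

This function is nondecreasing and vanishes at 0. The next two lemmas describe it and identify $\Gamma_H\circ H$ as the gradient of $N$ at $H$.

LEMMA 5. *Let $K$ be a kernel and $A>0$. There are $\eta,c,C>0$ such that every kernel $H$ with $\|H-K\|_1\le\eta$ satisfies*

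$$c(y'-y)\le\Gamma_H(y')-\Gamma_H(y)\le C(y'-y)^\gamma,\qquad-A\le y\le y'\le A.$$

*Also, $\Gamma_K$ maps $\mathbb R$ onto $\mathbb R$, and $\mathbf P\{Y_\lambda(K)=0\}=0$ for almost all $\lambda$.*

PROOF. Write $Y_\lambda=Y_\lambda(H)$ and $U=\int_0^\infty\mathbf P\{Y_\lambda\in\cdot\}\lambda^{\gamma-1}d\lambda$. We will show that $c|I|\le U(I)\le C|I|^\gamma$ for intervals $I\subset[-A,A]$ of length $0<|I|\le1$. Then $U$ has no atoms there, and $\Gamma_H(y')-\Gamma_H(y)=2c_\gamma U([-y',-y])$. This gives everything except surjectivity.

Choose $R$, $0<b<b'$ and $\eta$ so that, for all $H$ in question, $\int_{|u|>R}|H|\le1/10$ and the set $\{|u|\le R:b\le H(u)\le b'\}$ has measure at least $\eta$. Let $\nu$ be the image under $H$ of Lebesgue measure on $[-R,R]$. Since $\int H=1$,

$$\mathbf P\{Y_\lambda\in\cdot\}=e^{-2R\lambda}\sum_{j\ge0}\frac{\lambda^j}{j!}\,\mathbf P\{W_\lambda\in\cdot\}*\nu^{*j},\qquad W_\lambda=\sum_{u\in\Pi_\lambda,\ |u|>R}H(u)-\lambda.$$

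Put $s=2R+1$ and $\Omega=\int_0^\infty e^{-s\lambda}\mathbf P\{W_\lambda\in\cdot\}\,d\lambda$. Then

$$\int_0^\infty\lambda^ke^{-s\lambda}\,\mathbf P\{W_\lambda\in\cdot\}\,d\lambda=k!\,\Omega^{*(k+1)}.$$

Because $e^{ity}-1=it\int_0^ye^{itx}dx$, we can write $\int_{|u|>R}(e^{itH(u)}-1)\,du=it\hat\xi(t)$, where $\xi$ is a signed measure of total variation $\|\xi\|\le1/10$. Let $\ell(y)=e^{sy}1_{\{y<0\}}$, so that $\hat\ell=1/(s+it)$. Then

$$\hat\Omega=\frac1{s+it-it\hat\xi}=\hat\ell\,\sum_{j\ge0}\big((1-s\hat\ell)\,\hat\xi\big)^j.$$

Here $1-s\hat\ell$ is the transform of a measure of total variation 2. Hence $\Omega$ has density $\ell+\ell*\sigma$ with $\|\sigma\|\le1/4$. This density is at least $1/4$ on $(-\delta,0)$, where $\delta=(\log2)/s$.

For the lower bound, choose $j$ with $jb>A+1$, and $k\ge j$ with $(k+1)\delta>jb'+A+1$. As $\lambda^{j+\gamma-1}e^{-2R\lambda}\ge c\lambda^ke^{-s\lambda}$, we have $U\ge c\,\Omega^{*(k+1)}*\nu^{*j}$. The first factor has density bounded below on $[1-(k+1)\delta,-1]$. The second gives mass at least $\eta^j$ to $[jb,jb']$. Thus $U(I)\ge c|I|$.

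For the upper bound, note that $\Omega$ and $\nu$ have masses $1/s$ and $s-1$. Therefore

$$\int_0^\infty e^{-\lambda}\mathbf P\{Y_\lambda\in\cdot\}\,d\lambda=\sum_{j\ge0}\Omega^{*(j+1)}*\nu^{*j}$$

has density $\ell*\sigma'$ with $\|\sigma'\|\le5s/4$. An infinitely divisible law with Lévy measure $\Lambda$ gives each unit interval probability at most $C(\int\min(1,y^2)\Lambda(dy))^{-1/2}$, with $C$ absolute [Petrov (1975), Chapter III]. For $Y_k$, $k=0,1,\dots$, these probabilities are thus at most $C/\sqrt{k+1}$. It follows that $\sup_y\mathbb E\ell(y-Y_k)\le C/\sqrt{k+1}$. By independence of increments,

$$\int_k^{k+1}\mathbf P\{Y_\lambda\in I\}\,d\lambda\le\frac{C|I|}{\sqrt{k+1}}.$$

Splitting the integral defining $U(I)$ at $|I|$ and at 1 gives

$$U(I)\le\frac{|I|^\gamma}\gamma+C|I|^{\gamma-1}|I|+C|I|\sum_{k\ge1}k^{\gamma-3/2}\le C|I|^\gamma.$$

Finally, if $\int_1^\infty\mathbf P\{Y_\lambda\ge0\}\lambda^{-1}d\lambda<\infty$, then $Y_\lambda\to-\infty$ almost surely [Bertoin (1996), Theorem VI.12]. But a real Lévy process with mean zero is recurrent [Sato (1999), Theorem 36.7]. So $U([0,\infty))=\infty$, and likewise $U((-\infty,0])=\infty$. Hence $\Gamma_K$ is onto. □

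LEMMA 6. *Let $H$ be a kernel and $g=\Gamma_H\circ H$. Then $Hg\ge0$ and $N(H)=\int Hg$. If $G\in L_1$ and $N(G)<\infty$, then*

$$\int|Gg|\le2N(G),\qquad\int Gg\le N(G).$$

*If also $N(H)<\infty$, then $\int Gg$ is the derivative of $N(H+sG)$ at $s=0$.*

PROOF. For bounded $F$, the Mecke equation states that

$$\mathbb E\sum_{u\in\Pi_\lambda}G(u)F(\Pi_\lambda)=\lambda\int G(u)\,\mathbb EF(\Pi_\lambda\cup\{u\})\,du$$

[Last and Penrose (2017), Theorem 4.1]. It gives

$$\mathbb E[Y_\lambda(G)\operatorname{sgn}Y_\lambda(H)]=\lambda\int G(u)\,\mathbb E\big[\operatorname{sgn}(Y_\lambda(H)+H(u))-\operatorname{sgn}Y_\lambda(H)\big]\,du.$$

If $GH$ has constant sign, so does the last integrand, and Tonelli's theorem yields

$$c_\gamma\int_0^\infty\mathbb E[Y_\lambda(G)\operatorname{sgn}Y_\lambda(H)]\,\lambda^{\gamma-2}d\lambda=\int Gg.$$

This covers $G=H$. For any $G\in L_1$ with $N(G)<\infty$, split $G$ according to the sign of $GH$ and use (4). This gives the same identity and both inequalities. The left side is the stated derivative, by dominated convergence and the last assertion of Lemma 5. □

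PROOF OF THEOREM 2. We proceed in seven steps.

STEP 1. *A minimizer exists.* Let $B$ have measure $1/\lambda$, and put $\bar G=\lambda\int_BG$. The events that $B$ holds no point and exactly one point of $\Pi_\lambda$ each have probability $1/e$. Hence

$$\mu_\lambda(G)\ge\mu_\lambda(G1_B)\ge\frac1e\left(|\bar G|+\lambda\int_B|G-\bar G|\right)\ge\frac\lambda e\int_B|G|.$$

So $\mu_\lambda(G)\ge G^*(1/\lambda)/e$, where $G^*$ is the decreasing rearrangement of $|G|$. Let $p=1/(1-\gamma)\in(1,2)$. By Minkowski's inequality,

$$N(G)\ge c\int_0^\infty G^*(s)s^{-\gamma}ds=cp\int_0^\infty\|1_{\{|G|>t\}}\|_p\,dt\ge c\|G\|_p.$$

On the reflexive space $L_p$, the convex functional $N$ is therefore coercive. It is lower semicontinuous by Fatou's lemma. The set $\mathcal A\cap L_p$ is closed and convex, and contains functions with finite $N$. So a minimizer $L$ exists.

By the scaling rule in (4),

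$$N(H)\ge s^\gamma N(L)\quad\text{whenever }\hat H=1\text{ on }[-s,s].\tag{10}$$

STEP 2. *Damping the tails gains little.* For $0<\varepsilon<1/3$, let

$$w(x)=\left(\frac{\sin(\varepsilon x/2)}{\varepsilon x/2}\right)^2,\qquad H=Lw,\qquad g=\Gamma_H\circ H.$$

We have $0\le w\le1=w(0)$, and $\hat w$ vanishes off $[-\varepsilon,\varepsilon]$. By Hölder's inequality $H\in L_1$, and $\hat H=1$ on $[-1+\varepsilon,1-\varepsilon]$. Thus $H$ is a kernel, and $N(H)\ge(1-\varepsilon)N(L)$ by (10).

Now $0\le Hg\le Lg$. Lemma 6, applied to $L1_{[-R,R]}$, and monotone convergence give $\int Lg\le N(L)$. Since $\int Hg=N(H)$, we obtain $N(H)\le N(L)$ and

$$\int(1-w)\,H\,\Gamma_H(H)\le\int(L-H)g\le\varepsilon N(L).\tag{11}$$

STEP 3. *$L$ is integrable.* At this stage we have no lower bound, uniform in $\varepsilon$, for $\Gamma_H(y)$ or $-\Gamma_H(-y)$ separately. Their sum can be bounded, and this suffices because the positive and negative parts of $H$ balance.

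Let $\omega=w(1-w)$, so that $\int\omega=c/\varepsilon$. The function $w\omega$ vanishes at 0, and its transform vanishes off $[-3\varepsilon,3\varepsilon]$. By Parseval's identity, $\int H\omega=\int Lw\omega=0$. Define $y\ge0$ by

$$\int H_+\,\omega=\int H_-\,\omega=2y\int\omega.$$

Monotonicity of $\Gamma_H$ gives the pointwise bound

$$H\,\Gamma_H(H)\ge(H_+-y)\,\Gamma_H(y)-(H_--y)\,\Gamma_H(-y).$$

Multiply by $\omega$ and integrate. Since $\omega\le1-w$, (11) yields

$$y\,\big(\Gamma_H(y)-\Gamma_H(-y)\big)\le C\varepsilon^2.$$

Suppose that $\mu_\lambda(H)\le C\lambda^\alpha$ for all $\lambda$, with $C$ independent of $\varepsilon$. By Markov's inequality, $\mathbf P\{|Y_\lambda(H)|<y\}\ge1/2$ for $0<\lambda\le cy^{1/\alpha}$. Hence $\Gamma_H(y)-\Gamma_H(-y)\ge cy^{\gamma/\alpha}$, and $y\le C\varepsilon^{2\alpha/(\alpha+\gamma)}$. As $w\omega$ is bounded below on $1\le\varepsilon|x|\le2$,

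$$\int_{1\le\varepsilon|x|\le2}|L|\le C\int|H|\,\omega\le\frac{Cy}\varepsilon\le C\varepsilon^{(\alpha-\gamma)/(\alpha+\gamma)}.\tag{12}$$

We use this twice. First, $\mu_\lambda(H)$ is nondecreasing and $N(H)\le N(L)$, so (3) allows $\alpha=1-\gamma$. The exponent in (12) is then $1-2\gamma$, which is positive. Summing over dyadic $\varepsilon$ shows that $L\in L_1$.

Now $\mu_\lambda(H)\le2\lambda\|L\|_1$, so we may take $\alpha=1$. Summing again gives

$$\tau(R)=_{\rm def}\int_{|x|>R}|L|\le CR^{-\kappa},\qquad R>0.\tag{13}$$

Thus $L$ is a superkernel, and $z(L)=1$ by (10).

STEP 4. *The form of $L$.* Now let $g=\Gamma_L\circ L$. By Lemma 6 and (4), the integral of $|g|$ over any unit interval is at most 4. By minimality and Lemma 6, $\int Gg=0$ for every real Schwartz function $G$ with $\hat G=0$ on $[-1,1]$. So the tempered distribution $\hat g$ is supported in $[-1,1]$.

It follows that $g=g*F$ almost everywhere, for any Schwartz function $F$ with $\hat F=1$ near $[-1,1]$. This version of $g$ is bounded and Lipschitz, and is entire of exponential type at most 1. By Lemma 5, $\Psi=\Gamma_L^{-1}$ is an increasing, locally Lipschitz homeomorphism of $\mathbb R$. Hence $L=\Psi\circ g$ is bounded and Lipschitz.

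STEP 5. *Uniqueness.* Let $L$ and $L'$ be minimizers. Both are in $L_2$ by Steps 3 and 4. Their average is in $\mathcal A$, so equality holds in the triangle inequality for $N$. This forces $Y_\lambda(L)Y_\lambda(L')\ge0$ almost surely, for almost all $\lambda$.

As $\lambda\to\infty$, the pair $(Y_\lambda(L),Y_\lambda(L'))/\sqrt\lambda$ tends in law to a centered normal pair whose covariance is the Gram matrix of $L$ and $L'$. Its product is nonnegative, so its correlation is 1. Thus $L'$ is a multiple of $L$, and so equals $L$. Since $L(-x)$ is also a minimizer, $L$ is even.

STEP 6. *$L$ is tame.* The kernels $H=Lw$ of Step 2 are uniformly bounded and tend to $L$ in $L_1$. By Lemma 5, $H\Gamma_H(H)\ge cH^2$ for small $\varepsilon$. Then (11) gives $\int_{R\le|x|\le2R}L^2\le C/R$.

Take $r\in(p,2)$ and $R=1,2,4,\dots$. By Hölder's inequality and (13),

$$\int_{R\le|x|\le2R}|L|^r\le CR^{-\kappa(2-r)-(r-1)}.$$

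By Hölder's inequality again, the $2R$ unit intervals in this range contribute at most $CR^{-\kappa(2-r)/r}$ to $\|L\|_{r,1}$. These contributions are summable.

STEP 7. *The lower bound in* (9). We show that lighter tails would let us widen the flat part of $\hat L$ too cheaply. Let $F$ be a real Schwartz function with $\hat F=1$ on $[-1,1]$ and $\hat F=0$ off $[-2,2]$. For small $\varepsilon$, put

$$W(x)=2\varepsilon F(\varepsilon x)\cos x,\qquad D=W-W*L,\qquad H=L+D.$$

Then $1-\hat H=(1-\hat L)(1-\hat W)$ vanishes on $[-1-\varepsilon,1+\varepsilon]$. Since $\hat L(-1)=1$,

$$D(x)=2\varepsilon\operatorname{Re}\int L(u)\,e^{i(x-u)}\big[F(\varepsilon x)-F(\varepsilon(x-u))\big]\,du.$$

Therefore $\|D\|_1\le Cd$ and $\|D\|_\infty\le C\varepsilon d$, where

$$d=\int|L(u)|\min(1,\varepsilon|u|)\,du=\varepsilon\int_0^{1/\varepsilon}\tau(s)\,ds\le C\varepsilon^\kappa.$$

In particular, $H\to L$ both uniformly and in $L_1$. By (10) and Lemmas 6 and 5,

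$$c\varepsilon\le N(H)-N(L)\le\int D\,\Gamma_H(H)\le C\int|D|\,\big(|L|^\gamma+|D|^\gamma\big).$$

Note that $\gamma(1+\kappa)=1-\kappa$. Hölder's inequality on dyadic blocks and (13) give $\int_{|x|\le1/\varepsilon}|L|^\gamma\le C\varepsilon^{-\kappa}$. So the last integral in the display is at most

$$C\|D\|_\infty\,\varepsilon^{-\kappa}+\|D\|_1^{1-\gamma}\|D\|_\infty^\gamma\,\tau(1/\varepsilon)^\gamma+\|D\|_1\|D\|_\infty^\gamma\le Cd\,\varepsilon^{1-\kappa}.$$

Hence $d\ge c\varepsilon^\kappa$. On the other hand, (13) shows that $d\le C\eta^{1-\kappa}\varepsilon^\kappa+\tau(\eta/\varepsilon)$ for $0<\eta<1$. Fixing $\eta$ small gives $\tau(R)\ge cR^{-\kappa}$ for large $R$, and by monotonicity for all $R\ge1$. □

**6. Optimality of a single superkernel.** We can now answer the question in the introduction. The competing kernels need not be bounded, symmetric or tame.

THEOREM 3. *Assume* (A) *and* (B). *Some superkernel is best for $f$ if and only if $0<\gamma<1/2$. In that case,*

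$$\limsup_{n\to\infty}\frac{J_n(L^{(\gamma)})}{J_n(K)}<1$$

*for every kernel $K$ that is not almost everywhere equal to $(L^{(\gamma)})_s$ for some $s>0$. If $\gamma=0$ or $\gamma=1/2$, then for every superkernel $L$ there is a superkernel $T$ with $\limsup J_n(T)/J_n(L)<1$.*

PROOF. Let $0<\gamma<1/2$. By Theorems 1 and 2, $J_n(L^{(\gamma)})\sim N(L^{(\gamma)})r_n$. If $z=z(K)=0$, then $J_n(K)/r_n\to\infty$. Otherwise $K_z$ belongs to $\mathcal A$ and differs from $L^{(\gamma)}$, so that

$$\liminf_{n\to\infty}J_n(K)/r_n\ge N(K_z)>N(L^{(\gamma)}).$$

For the endpoints, rescale $L$ so that $z(L)=1$. This does not change $J_n(L)$. We have $\|L\|_2^2>1/\pi$, since $\hat L$ is continuous. We also have $\|L\|_1>1$, since $\int(1-\cos x)L(x)\,dx=0$ excludes $L\ge0$.

Let $F^A$ be the Fejér density, with transform $(1-|t|/A)_+$. For $A>1$, the trapezoidal superkernel $T=(AF^A-F^1)/(A-1)$ is tame and satisfies

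$$z(T)=1,\qquad\|T\|_2^2\le\frac A\pi,\qquad\|T\|_1\le\frac{A+1}{A-1}.$$

Thus $N(T)<N(L)$ if $\gamma=1/2$ and $A$ is near 1, or if $\gamma=0$ and $A$ is large. Apply Theorem 1. □

For very smooth densities and squared error, nothing is gained over $S$ by letting the kernel vary with $n$ [Davis (1977), Hall and Marron (1988)]. Devroye (1992) observed that the distinction matters little for his densities. With heavy tails it does matter: a kernel that depends on both $n$ and $f$ can exploit the skewness of the Poisson sums.

THEOREM 4. *Assume* (A) *and* (B), *with $0<\gamma<1/2$. Then*

$$\limsup_{n\to\infty}\frac{\inf_KJ_n(K)}{J_n(L^{(\gamma)})}<1.$$

PROOF. Write $L=L^{(\gamma)}$ and $\sigma(\lambda)=\mathbb E\operatorname{sgn}Y_\lambda(L)$. By the central limit theorem, $\sigma(\lambda)\to0$ as $\lambda\to\infty$. As $\lambda\to0$, $\Pi_\lambda$ misses $[-R,R]$ with probability tending to 1, while the sum of $|L|$ over the other points has mean $\lambda\tau(R)$. Thus $Y_\lambda(L)/\lambda\to-1$ in probability, and $\sigma(\lambda)\to-1$.

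Since $\sigma$ is not almost everywhere constant, there is a smooth $\zeta$ with compact support in $(0,\infty)$ such that

$$\int\zeta(\lambda)\lambda^{\gamma-2}d\lambda=0>\int\zeta(\lambda)\sigma(\lambda)\lambda^{\gamma-2}d\lambda.$$

Differentiating as in Lemma 6, and replacing $\zeta$ by a small positive multiple, we get

$$A=_{\rm def}c_\gamma\int_0^\infty\mathbb E|Y_\lambda(L)+\zeta(\lambda)|\,\lambda^{\gamma-2}d\lambda<N(L).$$

Take $s>1$, $h=1/(st_n)$, $m=nh$ and $\eta(x)=\zeta(mf(x))/m$. By Lemma 1, $\|\eta\|_1=O(v(m))$ and $\int\eta=o(v(m))$. As $\zeta$ is a Lipschitz function of $\sqrt\lambda$, the total variation of $\eta$ is $O(m^{-1/2})=o(v(m))$. By dominated convergence,

$$\mathbb E\|\eta(\cdot-X_1)-\eta\|_1\le C\,\mathbb E\min\big(|X_1|m^{-1/2},v(m)\big)=o(v(m)).$$

Let $f_{nh}$ be the estimate with kernel $L$. The estimate with kernel $(1-\int\eta)L_h+\eta$ and smoothing factor 1 is then within $o(v(m))$ of $f_{nh}+\eta$ in expected $L_1$ distance. The bias of $f_{nh}$ is $o(v(m))$ by Lemma 4. In the notation of Lemma 3, the error of the new estimate, divided by $v(m)$, is thus at most

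$$\frac1{mv(m)}\int\mathbb E\big|Z_x(L^{[R]})+\zeta(mf(x))\big|\,dx+V(L-L^{[R]})+o(1).$$

By (5) and Lemmas 1 and 2, the first term tends to the integral defining $A$, with $L^{[R]}$ in place of $L$. That limit is at most $A$, by Jensen's inequality. The second term is uniformly small for large $R$, by (8). Hence $\limsup\inf_KJ_n(K)/r_n\le As^\gamma$. Let $s\downarrow1$. □

**7. Choosing the kernel in practice.** We have no closed form for $L^{(\gamma)}$. It solves a convex problem that involves $f$ only through $\gamma$, so one family of kernels, indexed by a single parameter, serves all the densities with $0<\gamma<1/2$. Our definition of a superkernel is the one in the abstract of Devroye (1992). In the body of that paper the transform is also required to be integrable and of modulus less than one off $[-1,1]$. We have not determined whether $L^{(\gamma)}$ has these two properties, and neither is used above. It also remains open whether the constant $N_\gamma(L^{(\gamma)})$ can be attained when both $\gamma$ and $h$ are chosen from the data.
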